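# CRITICAL DIMENSIONS FOR SECOND ORDER CONDITIONS IN ELLIPTIC CONTROL WITH FINITELY MANY POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control of a semilinear elliptic equation in dimension $n$, with nonnegative controls and upper bounds on the state at finitely many points. For $n\le3$, positivity of the Hessian of the Lagrangian on the critical cone is known to characterize quadratic growth in $L^2$. We determine what this condition implies for $n\ge4$, at a nonzero stationary control, when the nonlinearity has a locally Lipschitz second derivative and the adjoint state satisfies two nondegeneracy hypotheses. It is equivalent to growth of order $t^2/\log(1/t)$ if $n=4$, and of order $t^{5/2}$ if $n=5$; we compute the best constants. If $n=6$ it implies local optimality in $L^\infty$, but not in any $L^\nu$ with $\nu<\infty$. If $n\ge7$ it does not even imply local optimality in $L^\infty$. The counterexamples have $C^\infty$ data. For $n=4,5$ we also obtain the sharp stability rates $t\log(1/t)$ and $t^{2/3}$ under perturbation of the target and, under a stronger second order condition, the next term after the second order expansion of the value function.

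**AMS Subject Classification:** Primary 49K20, Secondary 49K40, 35J61, 90C31.

**Keywords.** Optimal control, state constraints, second order optimality conditions, critical dimension, growth conditions, sensitivity analysis.

## 1. Introduction

This paper is concerned with the control of a semilinear elliptic equation by a nonnegative source, the state being bounded from above at finitely many points. Let (SC) denote positivity of the Hessian of the Lagrangian on nonzero critical directions. In dimension $n\le3$, Bonnans and Zidani [4, Thms 4.7 and 4.8] proved that (SC) is equivalent to quadratic growth in $L^2$. They also showed that, under (SC), a perturbation of size $t$ of the target moves a unique solution by $O(t)$. They suggested that a two norm technique might remove the restriction on $n$.

We show that both statements are false for every $n\ge4$, and we find what replaces them. At a nonzero stationary control satisfying the regularity hypotheses (H) of section 2, the situation is the following, where $t$ is the $L^2$ distance to that control.

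| Dimension | Meaning of (SC) |
|---|---|
| $n\le3$ | equivalent to growth of order $t^2$ [4] |
| $n=4$ | equivalent to growth of order $t^2/\log(1/t)$ |
| $n=5$ | equivalent to growth of order $t^{5/2}$ |
| $n=6$ | implies local optimality in $L^\infty$, but not in $L^\nu$, $\nu<\infty$ |
| $n\ge7$ | does not imply local optimality in $L^\infty$ |

The theory of [4] has been developed in several directions. Finitely many integral constraints are treated in [8], finitely many pointwise constraints in [5], and constraints on a compact set in [7]. The qualification condition is weakened in [13]. These works rely on the continuity in $L^2$ of the linearized constraints, which fails for point values when $n\ge4$. For some parabolic problems without this continuity, quadratic growth is obtained in [6, 9] from coercivity on an extended cone. That is a stronger assumption, and it leaves open what (SC) itself implies.

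Our starting point is the classical fact that points have zero $H^2$ capacity when $n\ge4$ [1]. A constraint imposed where the control is positive can therefore be restored at a cost that is negligible at second order. Since the control must stay nonnegative, this cost is not zero. We compute it and show that, under (H), the remaining errors are of third order. Unlike the curvature terms of [10, 11], the resulting term lies strictly between second and third order when $n=4,5$. Matching lower and upper estimates at a finer scale is the method of development by $\Gamma$-convergence [2]. From [4] we borrow the use of Legendre forms and of unique continuation.

Section 2 states the problem and collects preliminary estimates. Section 3 contains the growth theorems, section 4 the sensitivity analysis, and section 5 the counterexamples.

**Notations.** We write $\|\cdot\|_\nu$ for the norm of $L^\nu(\Omega)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$, and $a_\pm:=\max(\pm a,0)$. With $\sigma_n$ the area of the unit sphere of $\mathbb R^n$, we set
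$$\Phi(x):=\frac{|x|^{2-n}}{(n-2)\sigma_n},\qquad Uf(x):=\int_\Omega\Phi(x-\xi)\,|f(\xi)|\,d\xi .$$
The operator $U$ is bounded from $L^\nu$ to $L^\infty$ if $\nu>n/2$. Finally $\omega(0):=0$ and, for $0<t<1$,
$$\omega(t):=\frac{t^2}{\log(1/t)}\quad(n=4),\qquad \omega(t):=t^{n/2}\quad(n\ge5).$$

## 2. The problem and its critical cones

**2.1. Setting.** Let $\Omega\subset\mathbb R^n$, $n\ge4$, be a bounded connected open set with Lipschitz boundary $\Gamma$. Let $\phi$, $\phi_y$, $\phi_{yy}$ be continuous on $\overline\Omega\times\mathbb R$, with $\phi_y\ge0$. Fix $s\in(n/2,\infty]$. For $u\in L^s(\Omega)$ the equation
$$-\Delta y+\phi(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma\tag{2.1}$$
has a unique solution $y_u\in H^1_0(\Omega)\cap C(\overline\Omega)$. By the maximum principle, $u\mapsto y_u$ is nondecreasing and $|y_u-y_{u'}|\le U(u-u')$. Given $y_d\in L^s(\Omega)$, $N>0$, distinct points $x_1,\dots,x_m$ of $\Omega$ and $b\in\mathbb R^m$, consider
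$$\operatorname{Min}_{u\in L^s(\Omega)}\ F(u):=\tfrac12\|y_u-y_d\|^2+\tfrac N2\|u\|^2;\qquad u\ge0;\quad y_u(x_j)\le b_j,\ \ 1\le j\le m.\tag{P}$$

Let $\bar u$ be feasible, with state $\bar y$. Let $G$ be the Green operator of $-\Delta+\phi_y(\cdot,\bar y)$ with Dirichlet condition, $G_j$ the Green function with pole $x_j$, and $z_h:=Gh$. Thus $z_h(x_j)=\int G_jh$. It is classical (see [12]) that $|Gh|\le Uh$, that $G_j$ is continuous off $x_j$, and that
$$0<G_j\le\Phi(\cdot-x_j)\ \text{ in }\Omega,\qquad G_j(x)/\Phi(x-x_j)\to1\ \text{ as }x\to x_j .\tag{2.2}$$
The last relation follows from the resolvent identity, because $U(\Phi(\cdot-x_j))$ is $o(\Phi(\cdot-x_j))$ near $x_j$.

*Throughout, $\bar u\neq0$ is stationary.* This means that there exists $\lambda\in\mathbb R^m_+$ such that
$$\lambda_j(\bar y(x_j)-b_j)=0,\qquad \bar p:=G(\bar y-y_d)+\sum_j\lambda_jG_j,\qquad N\bar u=\bar p_- .\tag{2.3}$$
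Every nonzero local solution is stationary, since $-\bar u$ is a feasible direction with $z_{-\bar u}(x_j)<0$ for all $j$. The function $\bar p$ is continuous with values in $(-\infty,+\infty]$, so $\bar u\in C(\overline\Omega)$. Set
$$d:=N\bar u+\bar p=\bar p_+,\qquad\Omega_+:=\{\bar u>0\},\qquad\Omega_0:=\{\bar u=0\},\qquad\Omega_-:=\{\bar p>0\}.$$
The Hessian of the Lagrangian is
$$Q(h):=\int_\Omega\big(Nh^2+Vz_h^2\big),\qquad V:=1-\bar p\,\phi_{yy}(\cdot,\bar y).\tag{2.4}$$
The critical cone $\mathcal C$ is the set of $h\in L^s(\Omega)$ such that $h\ge0$ on $\Omega_0$, $h=0$ on $\Omega_-$, and $z_h(x_j)\le0$, $\lambda_jz_h(x_j)=0$ for every active $j$. The condition of [4, Thm 4.7] reads
$$Q(h)>0\quad\text{for all }h\in\mathcal C\setminus\{0\}.\tag{SC}$$

We denote by (H) the following three hypotheses.

- **(H1)** $\bar p(x_j)\ne0$ for every active $j$.
- **(H2)** $\phi_{yy}$ is Lipschitz in $y$ on bounded sets, uniformly in $x$.
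- **(H3)** $\operatorname{meas}\{0<|\bar p|<\varepsilon\}\le C\varepsilon$ for some $C$ and all $\varepsilon>0$.

If $\lambda_j>0$ then $\bar p(x_j)=+\infty$, so (H1) concerns only constraints with zero multiplier. Hypotheses like (H3) are common in the study of bang-bang controls [14].

By (H1), the active indices split into
$$I:=\{j\text{ active};\ x_j\in\Omega_+\},\qquad J:=\{j\text{ active};\ x_j\in\Omega_-\}.$$
For $i\in I$ we have $\lambda_i=0$. For $j\in J$, the function $G_j$ is bounded outside $\Omega_-$. Hence $h\mapsto z_h(x_j)$ is continuous on $H:=\{h\in L^2(\Omega);\ h=0\text{ on }\Omega_-\}$. Omitting the constraints indexed by $I$, we obtain the closed convex cone
$$\mathcal D:=\{h\in H;\ h\ge0\text{ on }\Omega_0;\ z_h(x_j)\le0,\ \lambda_jz_h(x_j)=0,\ j\in J\}.$$

Fix a ball $B_*$ whose closure lies in $\Omega_+\setminus\{x_1,\dots,x_m\}$. A linear combination of the $G_j$ that vanishes on $B_*$ vanishes on the connected set $\Omega\setminus\{x_1,\dots,x_m\}$, by unique continuation [3]. By (2.2) it is then trivial. (This is the argument of [4, Lemma 4.6].) So there exist
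$$e_j\in C_c^\infty(B_*)\quad\text{with}\quad z_{e_j}(x_l)=\delta_{jl},\qquad 1\le j,l\le m.\tag{2.5}$$

For a control $u$ we always write $v:=u-\bar u$, $w:=y_u-\bar y$, and
$$R:=\phi(\cdot,y_u)-\phi(\cdot,\bar y)-\phi_y(\cdot,\bar y)w,\qquad \ell:=-\sum_j\lambda_jw(x_j).$$
Then $w=G(v-R)$, whence $\int(\bar y-y_d)w-\ell=\int\bar p\,(v-R)$. This gives the identity
$$F(u)-F(\bar u)=\ell+\int d\,v+\tfrac N2\|v\|^2+\tfrac12\|w\|^2-\int\bar pR.\tag{2.6}$$

In order to treat growth and sensitivity together, fix $\zeta\in L^s(\Omega)$, possibly zero, and set
$$F_t(u):=F(u)-t\langle\zeta,y_u-\bar y\rangle,\qquad q(h):=\tfrac12Q(h)-\langle G\zeta,h\rangle .$$
Up to a term independent of $u$, $F_t$ is the cost for the target $y_d+t\zeta$. Note that $G\zeta$ is bounded.

**2.2. Preliminary estimates.** We first reduce the analysis to bounded controls.

**LEMMA 2.1.** *There exists $M>\|\bar u\|_\infty$ such that, for $0\le t\le1$ and $u$ feasible, $u':=\min(u,M)$ is feasible and $F_t(u)\ge F_t(u')+\frac N2\|u-u'\|^2$.*

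*Proof.* Let $y_0$ be the state of the zero control. Then $y_0\le y_{u'}\le y_u\le y_{u'}+U(u-u')$, so $u'$ is feasible. With $a:=|y_0|+|y_d|+|\zeta|$, convexity of the tracking term gives
$$F_t(u)-F_t(u')\ge-\int a\,U(u-u')+NM\|u-u'\|_1+\tfrac N2\|u-u'\|^2 .$$
By Fubini's theorem it suffices to take $NM\ge\|Ua\|_\infty$. □

Put $\rho:=1+|\bar p|$, $\Omega':=\{\bar p\le1\}$ and $Tf:=G(VGf)$, so that $Q(f)=N\|f\|^2+\langle Tf,f\rangle$. By (2.2), $\rho$ is comparable to $1+\sum_{\lambda_j>0}\Phi(\cdot-x_j)$. In particular $U\rho\le C\rho$. Let $O$ be a neighborhood of $\{x_j;\ \lambda_j>0\}$ at positive distance from $\Omega'$. Then $\rho$ is bounded outside $O$.

**LEMMA 2.2.** *Let $4\le n\le6$. For $f\in L^2(\Omega)$,*
$$\|Uf\|_6+\int\rho\,Uf\le C\|f\|,\qquad \sup_\Omega U\big((Uf)^2\big)+\int\rho\,(Uf)^2\le C\|f\|^2,\tag{2.7}$$
$$|Tf|\le C\|f\|\ \text{ on }\Omega',\qquad |Tf|\le C\|Uf\|_\infty\,\rho\ \text{ on }\Omega .\tag{2.8}$$
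*The form $Q$ is continuous on $L^2(\Omega)$. On $H$ it is a Legendre form: it is weakly lower semicontinuous, and $h_k\rightharpoonup h$, $Q(h_k)\to Q(h)$ imply $h_k\to h$.*

*Proof.* The $L^6$ bound is Sobolev's inequality for Riesz potentials [1]. If $n\le5$ it implies the bound on $U((Uf)^2)$, since $3>n/2$.

If $n=6$, that bound is Rellich's inequality, which says that the kernel $|x|^{-2}|x-\xi|^{-4}$ acts boundedly on $L^2(\mathbb R^6)$. It follows from Schur's test with the weight $|x|^{-3}$, because
$$\int|x-\xi|^{-4}|\xi|^{-3}d\xi=C|x|^{-1},\qquad\int|x-\xi|^{-4}|x|^{-5}dx=C'|\xi|^{-3}.$$
Evaluating $U((Uf)^2)$ at the points $x_j$ bounds $\int\rho(Uf)^2$. The Cauchy–Schwarz inequality then bounds $\int\rho\,Uf$. This proves (2.7) and the continuity of $Q$.

Next, $|Tf(x)|\le C\int\Phi(x-\xi)\rho(\xi)Uf(\xi)\,d\xi$. Let $x\in\Omega'$. On $O$ the factor $\Phi(x-\xi)$ is bounded, and outside $O$ the factor $\rho$ is bounded. So (2.7) gives the first part of (2.8). The second part follows from $U\rho\le C\rho$.

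Finally, $f\mapsto1_{\Omega'}Tf$ is bounded from $L^2$ to $L^\infty$, hence is a Hilbert–Schmidt operator on $L^2$. Thus $\langle Th,h\rangle$ is sequentially weakly continuous on $H$, and $Q$ is a Legendre form there. □

**LEMMA 2.3.** *Let $4\le n\le6$ and assume* (H1). *Then* (i) *$\mathcal C\cap L^\infty(\Omega)$ is dense in $\mathcal D$, and* (ii) *every minimizer of $q$ over $\mathcal D$ is bounded.*

*Proof.* (i) Approximate $h\in\mathcal D$ by a bounded truncation $h'$. For $i\in I$, the function $G_i$ is not square integrable near $x_i$. So there are bounded $\psi\ge0$, supported in $\Omega_+$, with $\|\psi\|$ arbitrarily small and $z_{h'-\psi}(x_i)\le0$ for all $i\in I$. Then $h'-\psi+\sum_{j\in J}z_{h-h'+\psi}(x_j)e_j$ belongs to $\mathcal C$ and is close to $h$.

(ii) Let $h$ be a minimizer, and let $k\in H$ be nonnegative on $\Omega_0$. Then $k-\sum_{j\in J}z_{k-h}(x_j)e_j\in\mathcal D$. The first order condition gives $\langle Nh+\eta,k-h\rangle\ge0$, where
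$$\eta:=Th-G\zeta-\sum_{j\in J}\langle Nh+Th-G\zeta,e_j\rangle G_j .$$
Therefore $Nh=-\eta$ on $\Omega_+$ and $Nh=\eta_-$ on $\Omega_0\setminus\Omega_-$. By (2.8), $\eta$ is bounded outside $\Omega_-$. □

In particular, if $Q\ge0$ on $\mathcal C$, then $Q\ge0$ on $\mathcal D$, and the elements of
$$\mathcal Z:=\{h\in\mathcal D;\ \|h\|=1,\ Q(h)=0\}$$
are bounded functions. In that case (SC) says that each $h\in\mathcal Z$ satisfies $z_h(x_i)>0$ for some $i\in I$.

**LEMMA 2.4.** *Let $4\le n\le6$, assume* (H2), *and fix $K>0$. As $t\to0$, uniformly for $0\le u\le M$ with $\|v\|\le Kt$, we have $\|Uv\|_\infty=o(1)$, $\|w-z_v\|_\infty=O(t^2)$ and*
$$F_t(u)-F(\bar u)=\ell+(1+o(1))\int d\,v+t^2q(v/t)+O(t^3).\tag{2.9}$$

*Proof.* We have $\|Uv\|_\infty\le C\|v\|_n=o(1)$ by interpolation. Since $|R|\le Cw^2\le C(Uv)^2$, the estimate of $w-z_v=-GR$ follows from (2.7). Consequently
$$\Big|\int V(w^2-z_v^2)\Big|\le Ct^2\int\rho\,Uv=O(t^3),\qquad t\langle\zeta,w\rangle=t\langle G\zeta,v\rangle+O(t^3).$$
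By (H2), $R=\frac12\phi_{yy}(\cdot,\bar y)w^2+O(|w|^3)$. In view of (2.6), it remains to estimate $\int\rho|w|^3$.

Write $|w|\le W_1+W_2$ with $W_1:=U(v1_{\Omega'})$ and $W_2:=U(v1_{\Omega\setminus\Omega'})$. On $O$ we have $W_1\le Ct$, so $\int\rho W_1^3=O(t^3)$ by (2.7). On $\Omega\setminus\Omega'$ we have $v\ge0$ and $\rho\le2d$. Since $d\,v\ge0$ everywhere,
$$\int\rho W_2^3\le\|Uv\|_\infty^2\int_{\Omega\setminus\Omega'}v\,U\rho\le o(1)\int d\,v.\qquad\square$$

## 3. Second order conditions and growth of the cost

**3.1. The cost of restoring a constraint.** Define
$$c_4:=8\pi^2,\qquad c_n:=\frac{\sigma_n(n-2)(2n-8)^{n/2}}{n(n-4)}\quad(n\ge5).$$
In particular $c_5=32\sqrt2\,\pi^2/5$.

**LEMMA 3.1.** *Let $n\ge4$ and $A,r>0$. For small $\tau>0$, the problem*
$$\operatorname{Min}\ \tfrac12\int\psi^2;\qquad0\le\psi\le A\,1_{B(0,r)};\qquad\int\Phi\psi\ge\tau$$
*is solved by $\psi_\tau:=A\min\{1,(\delta/|x|)^{n-2}\}1_{B(0,r)}$, where $\delta$ is such that $\int\Phi\psi_\tau=\tau$. We have $\Phi*\psi_\tau\le\tau$ everywhere. Moreover, with $C$ depending only on $n$,*
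$$\lim_{\tau\to0}\frac{\int\psi_\tau^2}{2\omega(\tau)}=c_nA^{2-n/2},\qquad\limsup_{\tau\to0}\frac{\tau\int\psi_\tau}{\omega(\tau)}\le Cr^2A^{2-n/2}.\tag{3.1}$$

*Proof.* On $B(0,r)$ we have $\psi_\tau=\min(A,\mu\Phi)$ for some $\mu>0$. So $\psi_\tau$ minimizes $\frac12\psi^2-\mu\Phi\psi$ pointwise, and is optimal. The function $\Phi*\psi_\tau$ is radial and superharmonic, hence largest at $0$.

With $E:=\int_1^{r/\delta}x^{3-n}dx$, polar coordinates give
$$\tau=\frac{A\delta^2}{n-2}\Big(\frac12+E\Big),\qquad\int\psi_\tau^2=\sigma_nA^2\delta^n\Big(\frac1n+E\Big),\qquad\int\psi_\tau\le\frac{\sigma_n}2A\delta^{n-2}r^2 .$$
If $n\ge5$, then $E\to1/(n-4)$ and $A\delta^2\sim(2n-8)\tau$. If $n=4$, then $\sigma_4=2\pi^2$, $E\sim\frac12\log(1/\tau)$ and $A\delta^2\sim4\tau/\log(1/\tau)$. Substitution yields (3.1). □

Since $\omega(\theta t)\sim\theta^{n/2}\omega(t)$ for $\theta>0$, we are led to define, for bounded $h$,
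$$\Psi(h):=Nc_n\sum_{i\in I}\bar u(x_i)^{2-n/2}\,\big(z_h(x_i)\big)_+^{n/2}.\tag{3.2}$$

**3.2. Lower and upper estimates.** The main step splits a feasible variation into a direction of $\mathcal D$, a large negative part and a remainder. Their costs add up, with an error of third order.

**PROPOSITION 3.2.** *Let $4\le n\le6$, assume* (H), *and fix $K>0$. There exist $L,C_0,t_0>0$ with the following property. Let $0<t\le t_0$, let $u\le M$ be feasible with $\|v\|\le Kt$, and set $\psi:=(v+Lt)_-$. Then there exists $\hat h\in\mathcal D$ such that*
$$F_t(u)-F(\bar u)\ge t^2q(\hat h)+\tfrac N2\|\psi\|^2+\tfrac N8\|v+\psi-t\hat h\|^2-C_0t^3 .\tag{3.3}$$

*Proof.* In this proof the constants $C$ and the terms $o(1)$ do not depend on $u$ or on $L$. By feasibility, $\ell=\sum_j\lambda_j|w(x_j)|$.

Step a. Set $g:=v1_{\Omega_-}\ge0$ and $f:=v-g+\psi$. Then $0\le\psi\le\bar u$, $f\in H$, $f\ge0$ on $\Omega_0$, and $|f|\le|v|$. Also $f=-Lt$ wherever $\psi>0$. Therefore
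$$t^2q(v/t)-t^2q(f/t)=\tfrac N2\big(\|g\|^2+\|\psi\|^2\big)+NLt\|\psi\|_1+\big\langle\tfrac12T(v+f)-tG\zeta,\ g-\psi\big\rangle .$$
Apply the first part of (2.8) on $\Omega'$, and the second part on its complement, where $\rho\le2d$. This gives $|\frac12T(v+f)-tG\zeta|\le Ct+o(1)d$ on $\Omega$. Since $d\,\psi=0$, the scalar product above is bounded in absolute value by
$$Ct\|\psi\|_1+\int\big(Ct+o(1)d\big)g .$$

Step b. For $j\in J$, set $\alpha_j:=z_f(x_j)$ if $\lambda_j>0$, and $\alpha_j:=(z_f(x_j))_+$ otherwise. Define $\hat h$ by $t\hat h:=f-\sum_{j\in J}\alpha_je_j$. Then $\hat h\in\mathcal D$ and $|\alpha|\le C\|f\|\le Ct$. By Lemma 2.4,
$$z_f(x_j)=w(x_j)-z_g(x_j)+z_\psi(x_j)+O(t^2).$$
Here $w(x_j)\le0$, $z_g(x_j)\ge0$ and $0\le z_\psi(x_j)\le C\|\psi\|_1$. If $\lambda_j>0$, then also $|w(x_j)|\le C\ell$ and $z_g(x_j)\le C\int(1+d)g$. Thus
$$|\alpha|\le C\Big(t^2+\|\psi\|_1+\ell+\int(1+d)g\Big).$$
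Since $Q$ is continuous and $|\alpha|\le Ct$, we have
$$|t^2q(f/t)-t^2q(\hat h)|+\tfrac N4\|f-t\hat h\|^2\le Ct|\alpha| .$$

Step c. Insert the two previous steps into (2.9), noting that $\int d\,v=\int d\,g$. For small $t$,
$$\begin{aligned}F_t(u)-F(\bar u)\ge{}&t^2q(\hat h)+\tfrac N2\|\psi\|^2+\tfrac N4\big(\|g\|^2+\|f-t\hat h\|^2\big)-Ct^3\\&+\tfrac12\ell+(NL-C)t\|\psi\|_1+\int_{\Omega_-}\Big[\tfrac N4g^2+\big(\tfrac12d-Ct\big)g\Big].\end{aligned}$$
Choose $L:=C/N$. The last integrand is nonnegative where $d\ge2Ct$, and is at least $-C^2t^2/N$ everywhere. By (H3), its integral is at least $-C't^3$. Since $v+\psi-t\hat h=g+(f-t\hat h)$, we obtain (3.3). □

**LEMMA 3.3.** *Let $4\le n\le6$, assume* (H), *and let $q_*:=\inf_{\mathcal D}q$ be finite. Let $t_k\to0^+$, and let $u_k\le M$ be feasible, with $\|v_k\|\le Kt_k$ and*
$$F_{t_k}(u_k)\le F(\bar u)+t_k^2q_*+C\omega(t_k).$$
*Set $\psi_k:=(v_k+Lt_k)_-$. Then, along a subsequence, $v_k/t_k$ converges in $L^2$ to a minimizer $h$ of $q$ over $\mathcal D$, and*
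$$\liminf_k\frac{N\|\psi_k\|^2}{2\omega(t_k)}\ge\Psi(h).\tag{3.4}$$
*If in addition $n\ge5$, $\Psi(h)>0$ and $\|v_k\|_\infty\to0$, then this lower limit is $+\infty$.*

*Proof.* Since $\omega(t)=o(t^2)$, inequality (3.3) gives $q(\hat h_k)\to q_*$, $\psi_k/t_k\to0$ and $v_k/t_k-\hat h_k\to0$ in $L^2$. A subsequence of $\hat h_k$ converges weakly to some $h\in\mathcal D$. As $Q$ is a Legendre form on $H$, we have $q(h)=q_*$ and the convergence is strong.

The functions $(v_k+\psi_k)/t_k$ are bounded below by $-L$. After a further extraction they converge to $h$ almost everywhere. For $i\in I$, Fatou's lemma yields
$$\liminf_k t_k^{-1}\int G_i(v_k+\psi_k)\ge z_h(x_i).$$
On the other hand, $\int G_iv_k\le Ct_k^2$ by feasibility and Lemma 2.4. Using (2.2) and $\|\psi_k\|=o(t_k)$, we deduce that, for each small $r>0$,
$$\liminf_k\ t_k^{-1}\int_{B(x_i,r)}\Phi(x-x_i)\psi_k(x)\,dx\ge z_h(x_i).$$
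Suppose that $z_h(x_i)>0$. Since $\psi_k\le\bar u$, Lemma 3.1 applies on $B(x_i,r)$ with $A=\sup_{B(x_i,r)}\bar u$ and $\tau=\theta t_k$, for any $0<\theta<z_h(x_i)$. Let $\theta\to z_h(x_i)$, sum over these disjoint balls, and let $r\to0$. This proves (3.4).

If $\|v_k\|_\infty\to0$, we may take $A$ arbitrarily small, which gives the last assertion. □

The next result shows that $\Psi$ is the exact cost.

**PROPOSITION 3.4.** *Let $n\in\{4,5\}$ and assume* (H). *For every bounded $h\in\mathcal D$ and every $\eta>0$ there is a path of feasible controls $u_t=\bar u+th+o(t)$ in $L^2$ such that, for small $t>0$,*
$$F_t(u_t)\le F(\bar u)+t^2q(h)+(\Psi(h)+\eta)\,\omega(t).$$

*Proof.* Fix $0<\varepsilon<1/2$. Below, $t$ is small depending on $\varepsilon$, but the constants do not depend on $\varepsilon$. Choose $r\le\varepsilon$ so small that the balls $B(x_i,r)$, $i\in I$, and $B_*$ are disjoint, and that
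$$G_i\ge(1-\varepsilon)\Phi(\cdot-x_i),\qquad\bar u\ge(1-\varepsilon/2)\,\bar u(x_i)\qquad\text{on }B(x_i,r).$$
Let $\psi$ be the sum over $i\in I$ of the functions of Lemma 3.1, centered at $x_i$, with parameters
$$A_i:=(1-\varepsilon)\bar u(x_i),\qquad\tau_i:=t\,\frac{(z_h(x_i))_++\varepsilon}{1-\varepsilon}.$$
By (3.1), $\|\psi\|=o(t)$ and $t\|\psi\|_1\le C\varepsilon^2\omega(t)$.

Set $k:=(\bar u+th)_-$. Then $0\le k\le Ct$, and $k$ vanishes outside $\{0<\bar u<Ct\}$. By (H3), $\|k\|_1\le Ct^2$. By (H1), this set stays away from the active points, so $z_k(x_j)=O(t^2)$ for every active $j$. For $\alpha\in\mathbb R^J$ with $|\alpha|\le t$, consider
$$v:=th+k-\psi+\sum_{j\in J}\alpha_je_j .$$
Then $0\le\bar u+v\le M$ and $\|v\|\le Ct$. By Lemma 2.4 and (2.5), the continuous mapping
$$\alpha\mapsto\big(\alpha_j-w(x_j)+tz_h(x_j)\big)_{j\in J}$$
has values of norm at most $C(t^2+\|\psi\|_1)=o(t)$. By Brouwer's theorem it has a fixed point. We use this $\alpha$ to define $u_t:=\bar u+v$.

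For $j\in J$ we now have $w(x_j)=tz_h(x_j)\le0$. For $i\in I$,
$$w(x_i)\le tz_h(x_i)-(1-\varepsilon)\tau_i+O(t^2)<0 .$$
The inactive constraints hold because $\|w\|_\infty\to0$. So $u_t$ is feasible. Moreover $\ell=0$ and $d\,v=0$.

Write $v=th-\psi+k'$. Then $k'$ vanishes outside $\Omega_+$, $\|k'\|_\infty\le Ct$, and $\|k'\|_1\le C(t^2+\|\psi\|_1)$. Since $h$ and $G\zeta$ are bounded, (2.9) and the first part of (2.8) give
$$F_t(u_t)-F(\bar u)=t^2q(h)+\tfrac N2\|\psi\|^2+O\big(t^3+t\|\psi\|_1\big).$$
We have $t^3=o(\omega(t))$. By (3.1), the limit of $N\|\psi\|^2/(2\omega(t))$ tends to $\Psi(h)$ as $\varepsilon\to0$. It remains to take $\varepsilon$ small. □

**3.3. Characterization of growth.** We can now identify the meaning of (SC) in dimensions 4 and 5.

**THEOREM 3.5.** *Let $n\in\{4,5\}$, and let $\bar u\ne0$ be a stationary control satisfying* (H).

(i) *If $Q\ge0$ on $\mathcal C$, then*
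$$\liminf_{\substack{u\text{ feasible}\\0<\|u-\bar u\|\to0}}\frac{F(u)-F(\bar u)}{\omega(\|u-\bar u\|)}=\min_{h\in\mathcal Z}\Psi(h),\tag{3.5}$$
*where the minimum is $+\infty$ if $\mathcal Z$ is empty.*

(ii) *Condition* (SC) *holds iff there exist $c>0$ and $0<\varepsilon_0<1$ such that*
$$F(u)\ge F(\bar u)+c\,\omega(\|u-\bar u\|)\quad\text{for all feasible }u\text{ with }\|u-\bar u\|\le\varepsilon_0 .\tag{3.6}$$

*Proof.* We take $\zeta=0$.

(i) By Lemma 2.3, $q_*=0$. Let $\gamma$ be the left hand side of (3.5). Proposition 3.4 gives $\gamma\le\Psi(h)$ for all $h\in\mathcal Z$.

For feasible $u$ near $\bar u$, let $u':=\min(u,M)$. Then $\|u'-\bar u\|\le\|u-\bar u\|$. Lemma 2.1 and (3.3), with $K=1$ and $t=\|u-\bar u\|$, give
$$F(u)-F(\bar u)\ge\tfrac N2\|u-u'\|^2-C_0\|u-\bar u\|^3 .$$
Hence $\gamma\ge0$. Suppose that $\gamma$ is finite, and let $u_k$ realize the lower limit. The last inequality shows that $\|u_k-u_k'\|=o(\|u_k-\bar u\|)$. Since $F(u_k')\le F(u_k)$, the sequence $u_k'$ also realizes the lower limit.

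Apply Lemma 3.3 to $u_k'$, with $t_k:=\|u_k'-\bar u\|$. The limit $h$ belongs to $\mathcal Z$. By (3.3), (3.4) and $t^3=o(\omega(t))$, we have $\gamma\ge\Psi(h)$. This proves (3.5), and shows that the minimum is attained.

(ii) If (3.6) holds, Proposition 3.4 gives $Q\ge0$ on the bounded elements of $\mathcal D$, hence on $\mathcal D$ by density. So each of the two conditions implies $Q\ge0$ on $\mathcal C$. In that case, as noted after Lemma 2.3, (SC) means that $\Psi>0$ on $\mathcal Z$. By (i), this is equivalent to (3.6). □

When $n=6$, the new term has the same order as the error in (3.3). It still dominates for variations that are uniformly small.

**THEOREM 3.6.** *Let $n=6$, and let $\bar u\ne0$ be a stationary control satisfying* (H) *and* (SC). *Then*
$$\frac{F(u)-F(\bar u)}{\|u-\bar u\|^3}\to+\infty\qquad\text{for }u\text{ feasible},\quad0<\|u-\bar u\|_\infty\to0 .$$
*In particular, $\bar u$ is a strict local solution in $L^\infty(\Omega)$.*

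*Proof.* Otherwise the quotient is bounded above along a sequence $u_k\to\bar u$ in $L^\infty$. Apply Lemma 3.3 with $\zeta=0$ and $t_k:=\|v_k\|$. The limit $h$ belongs to $\mathcal Z$, so $\Psi(h)>0$ by (SC). Hence $\|\psi_k\|^2/t_k^3\to\infty$ along a subsequence, which contradicts (3.3). □

## 4. Sensitivity analysis

In this section $n\in\{4,5\}$, and $\bar u\ne0$ is a stationary control satisfying (H) and (SC). With $\varepsilon_0$ as in (3.6), consider the localized problem with target $y_d+t\zeta$:
$$\operatorname{Min}\ F_t(u);\qquad u\text{ feasible for (P)};\qquad\|u-\bar u\|\le\varepsilon_0 .\tag{$P_t$}$$
By Lemma 2.1, a minimizing sequence may be taken between $0$ and $M$. Along a weakly convergent subsequence the states converge uniformly, so solutions exist. By the same lemma, every solution is bounded by $M$. We denote by $u(t)$ any solution, and by $\operatorname{val}(P_t)$ the optimal value. Set
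$$\chi(t):=t\log(1/t)\quad(n=4),\qquad\chi(t):=t^{2/3}\quad(n=5).$$

**THEOREM 4.1.** *Under the above assumptions, $\|u(t)-\bar u\|=O(\chi(t))$. If $\langle\zeta,z_h\rangle>0$ for some $h\in\mathcal Z$, then also $\|u(t)-\bar u\|\ge c\,\chi(t)$ for some $c>0$ and all small $t>0$.*

*Proof.* Let $v:=u(t)-\bar u$. From $F_t(u(t))\le F(\bar u)$ and (3.6) we get
$$c\,\omega(\|v\|)\le F(u(t))-F(\bar u)\le t\langle\zeta,w\rangle\le Ct\|v\|,\tag{4.1}$$
which gives the upper bound.

For the lower bound, Proposition 3.4, applied to the unperturbed cost, gives feasible controls $u_\tau=\bar u+\tau h+o(\tau)$ with $F(u_\tau)\le F(\bar u)+C\omega(\tau)$. By Lemma 2.4, $\langle\zeta,y_{u_\tau}-\bar y\rangle\ge c\tau$ for small $\tau$. Take $\tau=\theta\chi(t)$, so that $\omega(\tau)/(t\tau)\to\theta^{n/2-1}$. For a small fixed $\theta>0$ we obtain
$$\operatorname{val}(P_t)\le F(\bar u)-c't\chi(t).$$
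On the other hand, $\operatorname{val}(P_t)\ge F(\bar u)-Ct\|v\|$ by (3.6). The result follows. □

If $\mathcal Z$ is empty, the rate $O(t)$ is restored. The term $\Psi$ then appears in the value function, and it selects the derivative of the solution.

**THEOREM 4.2.** *Assume in addition that $Q>0$ on $\mathcal D\setminus\{0\}$. Let $\mathcal S$ be the set of minimizers of $q$ over $\mathcal D$, and $q_*$ the minimum.*

(a) *The value function satisfies*
$$\operatorname{val}(P_t)=F(\bar u)+t^2q_*+\omega(t)\min_{\mathcal S}\Psi+o(\omega(t)).$$

(b) *Every sequence $t_k\to0^+$ has a subsequence along which $(u(t_k)-\bar u)/t_k$ converges in $L^2$ to a minimizer of $\Psi$ over $\mathcal S$.*

(c) *If $Q>0$ on $H\setminus\{0\}$, as happens when $\phi$ is affine in $y$, then $\mathcal S=\{\bar h\}$ and*
$$\|u(t)-\bar u-t\bar h\|^2=\tfrac2N\Psi(\bar h)\,\omega(t)+o(\omega(t)).$$

*Proof.* As $Q$ is a Legendre form on $H$, we have $Q(h)\ge c\|h\|^2$ on $\mathcal D$, and $\mathcal S$ is not empty. Apply (3.3) to the unperturbed cost, with $\|v\|$ in place of $t$. Its first three terms together dominate a multiple of $\|v\|^2$. So $F(u(t))-F(\bar u)\ge c\|v\|^2$ for small $t$, and (4.1) gives $\|v\|\le Kt$ for some $K$.

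By Lemma 2.3 and Proposition 3.4,
$$\limsup_{t\to0}\frac{\operatorname{val}(P_t)-F(\bar u)-t^2q_*}{\omega(t)}\le\inf_{\mathcal S}\Psi .$$
Thus Lemma 3.3 applies to any sequence $t_k\to0^+$. Along a subsequence, $(u(t_k)-\bar u)/t_k\to h\in\mathcal S$. By (3.3) and (3.4), the lower limit of the above quotient along this subsequence is at least $\Psi(h)$. This proves (a) and (b).

In case (c), $Q$ is coercive on $H$. So the minimizer $\bar h$ is unique, and $q(\hat h)-q_*\ge c\|\hat h-\bar h\|^2$ on $\mathcal D$. By (3.3) and (a),
$$ct^2\|\hat h-\bar h\|^2+\tfrac N2\|\psi\|^2+\tfrac N8\|v+\psi-t\hat h\|^2\le(\Psi(\bar h)+o(1))\,\omega(t).$$
By (3.4), the middle term equals $(\Psi(\bar h)+o(1))\omega(t)$, and the other two are $o(\omega(t))$. Hence $\|v-t\bar h+\psi\|^2=o(\omega(t))$, and (c) follows. □

## 5. Examples and counterexamples

In this section $\Omega$ is the unit ball, $N=1$, $\bar u:=1-|x|^2$, and $\bar y$ is the polynomial that solves $-\Delta\bar y=\bar u$ and vanishes on $\Gamma$. We shall have $b_j=\bar y(x_j)$, $\lambda=0$ and $\bar p=-\bar u$. So (H1) and (H3) hold, every index belongs to $I$, and $\mathcal D=L^2(\Omega)$.

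**5.1. A linear quadratic problem.** Let $n\in\{4,5\}$, $\phi=0$, $y_d=\bar y+2n$, $m=1$ and $x_1=0$. Let $\zeta>0$ be a first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\mu$. Theorem 4.2(c) applies, with
$$\bar h=\frac{\mu\zeta}{1+\mu^2},\qquad\Psi(\bar h)=c_n\Big(\frac{\zeta(0)}{1+\mu^2}\Big)^{n/2}>0 .$$
So the term of order $\omega(t)$ is present even for a strongly convex problem. The derivative $\bar h$ violates the linearized state constraint. It follows that $\|u(t)-\bar u\|_\nu/t\to\infty$ for every $\nu>n/2$, since a subsequence of difference quotients bounded in $L^\nu$ would give $z_{\bar h}(0)\le0$. The estimate $O(t)$ therefore fails in every Lebesgue space on which the constraint is continuous.

**5.2. Sharpness of the critical dimensions.** We now show that the restrictions on $n$ in [4, Thm 4.7] and in Theorems 3.5 and 3.6 cannot be relaxed.

**THEOREM 5.1.** *For every $n\ge4$ there is a problem* (P) *with $C^\infty$ data for which $\bar u$ is stationary,* (H) *and* (SC) *hold, and:*

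(i) *$\mathcal Z\ne\emptyset$, and quadratic growth for the $L^2$ norm fails in every $L^\infty$ neighborhood of $\bar u$;*

(ii) *if $n\ge6$, then $\bar u$ is not a local solution in $L^\nu(\Omega)$ for any $\nu<\infty$;*

(iii) *if $n\ge7$, then $\bar u$ is not a local solution in $L^\infty(\Omega)$.*

*For every $n\ge4$ there is also a problem with $\phi$ of class $C^2$ for which $\bar u$ is stationary and satisfies* (H1), (H3) *and* (SC), *but is not a local solution in $L^\infty(\Omega)$.*

*Proof.* Step a: the Hessian. Let $\mathcal L:=-\Delta+1$, let $G$ be its Green operator, and set $B:=B(0,1/2)$ and $\xi:=(\frac14-|x|^2)_+^6$. In $B$,
$$\mathcal L^2\xi=(\tfrac14-|x|^2)^2\big(5760\,|x|^4+O(\tfrac14-|x|^2)\big),$$
which is positive near $\partial B$. So there exists $\Lambda>0$ with $\mathcal L^2\xi+\Lambda\xi>0$ in $B$. For a positive integer $k$, set
$$\kappa:=\min_{h\ne0}\ \frac{\|h\|^2+\int(1+2\Lambda\bar u)z_h^2}{\int\bar u\,|x|^{2k}z_h^2}.$$
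Since $G$ is compact on $L^2$, the minimum is attained. The minimizers form, together with $0$, a finite dimensional space $\mathcal N\neq\{0\}$.

Taking $h=1$ and restricting the denominator to $|x|>3/4$, we get $\kappa\le C(16/9)^k$. Fix $k$ so large that $\kappa|x|^{2k}\le1$ on $B$, and define the polynomials
$$\beta:=2\Lambda-\kappa|x|^{2k},\qquad V:=1+\bar u\beta .$$
Then $V\ge\Lambda$ on $B$. The form $Q(h)=\|h\|^2+\int Vz_h^2$ is nonnegative on $L^2(\Omega)$, with kernel $\mathcal N$.

Step b: the constraint points. Let $h\in\mathcal N\setminus\{0\}$. Then $h=-G(VGh)$. By elliptic regularity, $h$ and $z_h$ belong to $C^\infty(\overline\Omega)$ and vanish on $\Gamma$. In particular $|h|\le C\bar u$. Also $\mathcal L^2z_h+Vz_h=0$, so $z_h$ is real analytic in $\Omega$ and cannot vanish identically on $B$. Testing this equation with $\xi$ gives
$$\int_Bz_h\,(\mathcal L^2\xi+V\xi)=0 .$$
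The weight is positive, so $z_h$ is positive at some point of $B$. The unit sphere of $\mathcal N$ is compact. Hence there are finitely many points $x_1,\dots,x_m\in B$ such that
$$\max_jz_h(x_j)>0\quad\text{for every }h\in\mathcal N\setminus\{0\}.\tag{5.1}$$

Step c: the data. Let $\theta(x,w)$ be of class $C^2$ for small $|w|$, with $\theta=\theta_w=\theta_{ww}=0$ at $w=0$; it will be chosen in step e. Let $\vartheta\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Set $y_d:=\bar y+\mathcal L\bar u$ and
$$\phi(x,\bar y(x)+w):=w+\vartheta(w/\delta)\big(\tfrac12\beta(x)w^2-\theta(x,w)\big).$$
Then $\phi_y=1+O(\delta)$, which is positive for small $\delta>0$. The state of $\bar u$ is $\bar y$, and (2.3) holds with $\lambda=0$ and $\bar p=-\bar u$. The Hessian (2.4) is the form $Q$ of step a. So $\mathcal Z$ is the unit sphere of $\mathcal N$, and (SC) follows from (5.1).

Step d: a feasible path. Fix $h\in\mathcal Z$ and put $z:=z_h$. Choose $r$ such that the balls $B(x_j,r)$ are disjoint, lie in $B$, and $G_j\ge\frac12\Phi(\cdot-x_j)$ on $B(x_j,r)$. Fix $0<A\le1/2$. With the functions of Lemma 3.1, set
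$$\tau:=2(\|z\|_\infty+1)t,\qquad\psi:=\sum_j\psi_\tau(\cdot-x_j),\qquad u_t:=\bar u+th-\psi .$$
In what follows $t$ is small depending on $A$ and $\theta$, but the constants depend on neither.

We have $u_t\ge0$, because $|h|\le C\bar u$ and $\bar u\ge3/4$ on $B$. By Lemma 3.1, $|w|\le Uv\le Ct$. Hence $|R|\le Ct^2$ and $\|w-z_v\|_\infty\le Ct^2$. It follows that
$$w(x_j)\le tz(x_j)-\tau/2+Ct^2<0,$$
so $u_t$ is feasible. Since $\|\psi\|=o(t)$, we have $\|v\|\sim t$, and $w/t$ converges to $z$ in $L^2$ while remaining uniformly bounded. Also $\|v\|_\infty\le A+Ct$.

Identity (2.6) becomes
$$F(u_t)-F(\bar u)=\tfrac12Q(v)+\tfrac12\int V(w^2-z_v^2)-\int\bar u\,\theta(x,w).$$
Since $h\in\mathcal N$, we have $Q(v)=Q(\psi)\le C\|\psi\|^2$. By (3.1), there is a constant $C_1$, independent of $A$ and $\theta$, such that
$$F(u_t)-F(\bar u)\le C_1A^{2-n/2}\omega(t)+C_1t^3-\int\bar u\,\theta(x,w).\tag{5.2}$$

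Step e: conclusion. Take $\theta(x,w):=\gamma z(x)w^3$, where $\gamma\int\bar uz^4=4C_1$. The data are then $C^\infty$, and (5.2) gives
$$F(u_t)-F(\bar u)\le C_1A^{2-n/2}\omega(t)-(3C_1+o(1))\,t^3 .$$
The right hand side is $o(t^2)$ for each $A$, and $A$ is arbitrarily small. This proves (i). If $n\ge6$ and $A=1/2$, it is negative for small $t$, while $u_t\to\bar u$ in $L^\nu$ for every $\nu<\infty$. This proves (ii). If $n\ge7$, it is negative for small $t$ whatever $A$ is. This proves (iii).

For the last assertion, take instead $\theta(w):=w^2(\log(1/|w|))^{-1/2}$, which is of class $C^2$ near $0$. There is $c>0$ such that $|w|\ge ct$ on a subset of $B$ of measure at least $c$. So the integral in (5.2) is at least $c't^2(\log(1/t))^{-1/2}$. It dominates the other two terms for every $n\ge4$ and every $A$. □

For $n=4,5$, the right hand side of (3.5) is finite and positive in the smooth example, so the order $\omega$ in (3.6) cannot be improved. Taking $\zeta=z$ in the same example shows that the rates of Theorem 4.1 are attained.

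## 6. Conclusion and open questions

For problem (P), the bound $n\le3$ in [4] is optimal both for quadratic growth and for the $O(t)$ estimate. If the nonlinearity is only of class $C^2$, as in [4], it is optimal even for local optimality. Under (H), condition (SC) remains sufficient for local optimality in $L^2$ exactly up to $n=5$, and in $L^\infty$ exactly up to $n=6$.

We have not determined how far (H1) and (H3) can be weakened. For $n=6$, an exact criterion for cubic growth in $L^2$ would have to combine $\Psi$ with all the third order terms, which Proposition 3.2 only estimates. The corresponding thresholds for boundary control and for parabolic equations are not addressed here.
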